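\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\M}{\mathcal M}

\title{\Large\bf A short proof of the error estimate for the semi-implicit scheme of sphere-constrained high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang and Zheng showed that a semi-implicit scheme for sphere-constrained high-index saddle dynamics is first-order accurate on a finite time interval, provided that the force and the Hessian are Lipschitz continuous and the step size is small. We give a short, self-contained proof of this theorem under the same assumptions. The position and the directions are treated as one orthonormal frame, and each computed vector is compared with its forward Euler predictor. Since the predictors are orthonormal up to second order, a single induction over the vectors of the frame shows that each step is well defined and differs from a forward Euler step by a second-order term. The error estimate then follows as for Euler's method.

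\medskip
\noindent{\bf Keywords } Saddle point, Constrained saddle dynamics, Semi-implicit scheme, Gram--Schmidt process, Error estimate

\noindent{\bf MR Subject Classification } 37M05, 65L20, 65L70
\end{abstract}

\section{Introduction}

High-index saddle dynamics \cite{YinSISC} locates saddle points of a prescribed Morse index by evolving a position together with an orthonormal family of directions. It is a basic tool for computing solution landscapes \cite{YinSCM}. When the position is restricted to the unit sphere, one uses the constrained dynamics of Yin, Huang and Zhang \cite{CHiSD}. Its discretizations restore the constraints at every step by a retraction, a vector transport and the Gram--Schmidt process, and an error analysis must show that these corrections do not spoil the accuracy.

First-order estimates on finite time intervals were obtained for explicit Euler schemes in \cite{Z3,Z3c}, and for an unconstrained semi-implicit scheme in \cite{Luo}. Runge--Kutta schemes are studied in \cite{Miao}, and the different question of convergence of the constrained iterates to a saddle point is studied in \cite{DuShi}. The semi-implicit scheme on the sphere was analyzed by Zhang, Zhang and Zheng \cite{ZZZ}. In this scheme each direction is orthonormalized as soon as it is computed and then enters the linear systems for the later directions. The proof in \cite{ZZZ} estimates the inner products of the intermediate vectors in three lemmas. The bounds involve the Gram--Schmidt corrections, which in turn depend on those inner products. This loop is closed by a simultaneous induction on two families of inequalities with matched constants, and the final stage refers to derivations in \cite{Z3c}. In later work on explicit schemes \cite{Und}, the same authors expand the Gram--Schmidt process term by term until the forward Euler scheme is recovered up to a second-order remainder.

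We give a short proof of the theorem of \cite{ZZZ} for the same scheme and under the same hypotheses, namely a Lipschitz force and Hessian, a finite time interval and a small step size $\tau$. We regard the position as the zeroth vector of an orthonormal frame, so that the three corrections become one operation. We then compare each computed vector with the corresponding vector of a plain forward Euler step. These reference vectors depend only on the previous time level and are orthonormal up to $O(\tau^2)$. Hence the implicit equations never have to be multiplied with one another, and the loop described above does not arise.

Several ingredients are known. The principle that restoring orthonormality after a step preserves the order of an integrator is classical; see Dieci, Russell and Van Vleck \cite{DRV}, Higham \cite{Hig} and \cite[Section IV.4]{HLW}. The near-orthonormality of the Euler vectors is computed in \cite{Z3,Z3c} for the explicit schemes. The reduction to a perturbed Euler scheme appears in \cite{Und}, and for the position variable in \cite{ZZZ}. Our contribution is to apply the classical principle inside the step, one vector at a time, with the Euler vectors as a fixed reference. This handles the implicit terms and the interleaved orthonormalization together. No result from these works is needed in the proofs.

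Section 2 recalls the dynamics and the scheme. Section 3 writes both in terms of frames and records one algebraic identity. Section 4 proves the one-step estimate and the error estimate, and Section 5 comments on the scope of the argument.

\section{Problem formulation and semi-implicit scheme}

Let $E\in C^2(\mathbb R^d)$ be an energy, and put $F=-\nabla E$ and $J=-\nabla^2E$, so that $J$ is symmetric. For $1\le k\le d-1$, the index-$k$ saddle dynamics on the unit sphere \cite{CHiSD} is
\begin{equation}\label{dyn}
\left\{
\begin{aligned}
\frac{dx}{dt}&=\Big(I-xx^\top-2\sum_{j=1}^k v_jv_j^\top\Big)F(x),\\
\frac{dv_i}{dt}&=\Big(I-xx^\top-v_iv_i^\top-2\sum_{j=1}^{i-1}v_jv_j^\top\Big)J(x)v_i+xv_i^\top F(x),\quad 1\le i\le k.
\end{aligned}
\right.
\end{equation}
The initial vectors $x(0)=x_0$ and $v_i(0)=v_{i,0}$, $1\le i\le k$, are orthonormal. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The hypothesis is that of \cite{ZZZ}.

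\medskip
\noindent{\bf Assumption A.} We have $F(x)=\mathcal Lx+\mathcal N(x)$ with $\mathcal L$ linear, and there is $L>0$ such that, for all $x,y\in\mathbb R^d$,
\begin{gather*}
\max\{\|J(x)-J(y)\|,\ \|\mathcal Lx-\mathcal Ly\|,\ \|\mathcal N(x)-\mathcal N(y)\|\}\le L\|x-y\|,\\
\max\{\|\mathcal Lx\|,\ \|\mathcal N(x)\|\}\le L(1+\|x\|).
\end{gather*}
In particular $F$ is $2L$-Lipschitz, so its Jacobian satisfies $\|J(x)\|\le 2L$.

\medskip
Fix $T>0$, and let $\tau=T/N$ and $t_n=n\tau$. For $1\le n\le N$, the scheme of \cite{ZZZ} first updates the position by
\begin{equation}\label{sx}
\left\{
\begin{aligned}
\tilde x_n&=x_{n-1}+\tau\Big(I-2\sum_{j=1}^kv_{j,n-1}v_{j,n-1}^\top\Big)\big(\mathcal L\tilde x_n+\mathcal N(x_{n-1})\big)-\tau x_{n-1}x_{n-1}^\top F(x_{n-1}),\\
x_n&=\tilde x_n/\|\tilde x_n\|.
\end{aligned}
\right.
\end{equation}
It then updates the directions, for $i=1,\dots,k$ in this order, by
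\begin{equation}\label{sv}
\left\{
\begin{aligned}
\tilde v_{i,n}&=v_{i,n-1}+\tau\Big(I-x_nx_n^\top-2\sum_{j=1}^{i-1}v_{j,n}v_{j,n}^\top\Big)J(x_n)\tilde v_{i,n}\\
&\qquad-\tau v_{i,n-1}v_{i,n-1}^\top J(x_n)v_{i,n-1}+\tau x_n\tilde v_{i,n}^\top F(x_n),\\
\hat v_{i,n}&=\tilde v_{i,n}-(\tilde v_{i,n}^\top x_n)x_n,\\
v_{i,n}&=\frac{\hat v_{i,n}-\sum_{j=1}^{i-1}(\hat v_{i,n}^\top v_{j,n})v_{j,n}}{\big\|\hat v_{i,n}-\sum_{j=1}^{i-1}(\hat v_{i,n}^\top v_{j,n})v_{j,n}\big\|}.
\end{aligned}
\right.
\end{equation}
We call a step \emph{well defined} if its linear systems are uniquely solvable and its denominators are nonzero.

Below, $Q$ is a positive constant that depends only on $L$ and $k$ and may change from line to line. The symbol $O(\tau^m)$ denotes a quantity of norm at most $Q\tau^m$. We take $\tau\le1$, and ``$\tau$ small'' means that $\tau$ is below a threshold depending only on $L$ and $k$.

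\section{Auxiliary estimates}

Put $u_0=x$ and $u_i=v_i$ for $1\le i\le k$, and collect these vectors as the columns of $U=(u_0,\dots,u_k)$. Define $u_{i,n}$, $\tilde u_{i,n}$ and $U_n$ in the same way; for example, $u_{0,n}=x_n$. The set of orthonormal frames is
\[
\M=\{U\in\mathbb R^{d\times(k+1)}:\ U^\top U=I\}.
\]
The system (\ref{dyn}) reads $U'=f(U)$ with $U(0)=U_0\in\M$, where $f=(f_0,\dots,f_k)$ lists its right-hand sides.

To write the scheme in this notation, let
\begin{align*}
g_0(y;U)&=\Big(I-2\sum_{j=1}^ku_ju_j^\top\Big)\big(\mathcal Ly+\mathcal N(u_0)\big)-u_0u_0^\top F(u_0),\\
g_i(y;U;z_0,\dots,z_{i-1})&=\Big(I-z_0z_0^\top-2\sum_{j=1}^{i-1}z_jz_j^\top\Big)J(z_0)y-u_iu_i^\top J(z_0)u_i+z_0y^\top F(z_0)
\end{align*}
for $1\le i\le k$. The vectors $x_n,v_{1,n},v_{2,n},\dots$ are orthonormal by construction as long as they are defined, so $\hat v_{i,n}^\top v_{j,n}=\tilde v_{i,n}^\top v_{j,n}$ for $j<i$. Therefore (\ref{sx})--(\ref{sv}) is the following recursion over $i=0,\dots,k$:
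\begin{gather}
\tilde u_{i,n}=u_{i,n-1}+\tau g_i(\tilde u_{i,n};U_{n-1};u_{0,n},\dots,u_{i-1,n}),\label{solve}\\
p_{i,n}=\tilde u_{i,n}-\sum_{j=0}^{i-1}(u_{j,n}^\top\tilde u_{i,n})u_{j,n},\qquad u_{i,n}=\frac{p_{i,n}}{\|p_{i,n}\|}.\label{gs}
\end{gather}

We use two properties of the maps $g_i$.
\begin{itemize}
\item[(P1)] Each $g_i$ is affine in $y$. On the set where all vector arguments, including the columns of $U$, have norm at most $2$, it is bounded by $Q$ and is $Q$-Lipschitz.
\item[(P2)] $g_i(u_i;U;u_0,\dots,u_{i-1})=f_i(U)$.
\end{itemize}
The bounds in (P1) hold because, by Assumption A, $g_i$ is a sum of products of bounded Lipschitz factors. Property (P2) follows by substitution. Together they show that $f$ is bounded by $Q$ and is $Q$-Lipschitz on $\M$. Assumption A also shows that $f$ is locally Lipschitz on $\mathbb R^{d\times(k+1)}$.

The next lemma states that $f$ is tangent to $\M$. Its consequence for the exact solution is known from \cite{CHiSD}, and we include the standard argument for completeness.

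\begin{lem}\label{tan}
Under Assumption A,
\begin{equation}\label{skew}
U^\top f(U)+f(U)^\top U=0\qquad\text{for all }U\in\M.
\end{equation}
Consequently, (\ref{dyn}) has a unique solution for $t\ge0$, and $U(t)\in\M$.
\end{lem}

\begin{proof}
For $U\in\M$, we read off from (\ref{dyn}) that $u_i^\top f_i=0$ for $0\le i\le k$, and that
\begin{align*}
x^\top f_i&=v_i^\top F(x),& v_i^\top f_0&=-v_i^\top F(x),&&1\le i\le k,\\
v_j^\top f_i&=-v_j^\top J(x)v_i,& v_i^\top f_j&=v_i^\top J(x)v_j,&&1\le j<i\le k.
\end{align*}
Since $J$ is symmetric, this is (\ref{skew}).

Next let $G(U)=(I-\frac12UU^\top)f(U)$ and $\Omega(U)=G(U)U^\top-UG(U)^\top$. As $\Omega$ is skew-symmetric and locally Lipschitz, the equation $U'=\Omega(U)U$ conserves $U^\top U$. Its solution starting at $U_0$ thus stays in the compact set $\M$ and exists for all $t\ge0$. On $\M$ we have $\Omega U=f-\frac12U(U^\top f+f^\top U)=f$. Hence this solution solves (\ref{dyn}), and it is the only one because $f$ is locally Lipschitz.
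\end{proof}

\section{Numerical analysis for the semi-implicit scheme}

\subsection{Comparison with the forward Euler step}

\begin{thm}\label{local}
Let Assumption A hold, let $\tau$ be small and let $U_{n-1}\in\M$. Then the $n$th step of (\ref{sx})--(\ref{sv}) is well defined, $U_n\in\M$, and
\begin{equation}\label{euler}
U_n=U_{n-1}+\tau f(U_{n-1})+O(\tau^2).
\end{equation}
\end{thm}

\begin{proof}
Introduce the Euler predictors $w_i=u_{i,n-1}+\tau f_i(U_{n-1})$, $0\le i\le k$. By (\ref{skew}), the terms of order $\tau$ in their inner products cancel:
\begin{equation}\label{gram}
w_i^\top w_j=\delta_{ij}+\tau^2f_i(U_{n-1})^\top f_j(U_{n-1})=\delta_{ij}+O(\tau^2).
\end{equation}
Fix $0\le i\le k$, and suppose that the vectors $u_{j,n}$ with $j<i$ are defined, are orthonormal and satisfy
\begin{equation}\label{ind}
u_{j,n}=w_j+O(\tau^2).
\end{equation}
For $i=0$ this hypothesis is empty. We extend it to $j=i$.

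\smallskip
\emph{The linear system.} By (P1), equation (\ref{solve}) has the form $\tilde u_{i,n}=u_{i,n-1}+\tau(A\tilde u_{i,n}+b)$ with $\|A\|,\|b\|\le Q$. For $\tau$ small it has a unique solution, and
\[
\tilde u_{i,n}-u_{i,n-1}=\tau(I-\tau A)^{-1}(Au_{i,n-1}+b)=O(\tau).
\]
By (\ref{ind}) we also have $u_{j,n}-u_{j,n-1}=O(\tau)$ for $j<i$. Replacing these new vectors by the old ones in the arguments of $g_i$ in (\ref{solve}) therefore changes $g_i$ by $O(\tau)$, by (P1), and gives $f_i(U_{n-1})$, by (P2). Hence
\begin{equation}\label{tilde}
\tilde u_{i,n}=w_i+O(\tau^2).
\end{equation}

\emph{The orthonormalization.} By (\ref{gram}), (\ref{ind}) and (\ref{tilde}),
\[
u_{j,n}^\top\tilde u_{i,n}=w_j^\top w_i+O(\tau^2)=O(\tau^2),\qquad j<i.
\]
Thus (\ref{gs}) gives $p_{i,n}=w_i+O(\tau^2)$, and (\ref{gram}) gives $\|p_{i,n}\|=1+O(\tau^2)$. For $\tau$ small, $p_{i,n}$ is therefore nonzero and $u_{i,n}=w_i+O(\tau^2)$. By (\ref{gs}), $u_{i,n}$ is a unit vector orthogonal to $u_{0,n},\dots,u_{i-1,n}$.

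\smallskip
This completes the induction. It has only $k+1$ stages and uses nothing about $U_{n-1}$ except that it lies in $\M$. The constants and the threshold for $\tau$ thus depend only on $L$ and $k$.
\end{proof}

\begin{rem}
Subtracting (\ref{tilde}) from (\ref{ind}) with $j=i$ gives $x_n-\tilde x_n=O(\tau^2)$ and $v_{i,n}-\tilde v_{i,n}=O(\tau^2)$. These are the key estimates that Sections 3 and 4.1 of \cite{ZZZ} are devoted to. Here they are by-products and are not used again.
\end{rem}

\subsection{Error estimate}

Let $e_n^x=x(t_n)-x_n$ and $e_n^{v_i}=v_i(t_n)-v_{i,n}$. The following is the main theorem of \cite{ZZZ}, with the dependence of the constants made explicit.

\begin{thm}\label{main}
Let Assumption A hold, and let $x_0,v_{1,0},\dots,v_{k,0}$ be orthonormal. There are $\tau_0,Q>0$, depending only on $L$ and $k$, such that for $\tau=T/N\le\tau_0$ every step of (\ref{sx})--(\ref{sv}) is well defined and
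\[
\max_{1\le n\le N}\max\big\{\|e_n^x\|,\|e_n^{v_1}\|,\dots,\|e_n^{v_k}\|\big\}\le\big(\exp(QT)-1\big)\,\tau.
\]
In particular, the factor multiplying $\tau$ is independent of $\tau$, $n$ and $N$.
\end{thm}

\begin{proof}
Since $U_0\in\M$, Theorem \ref{local} applies at every step, so $U_n\in\M$ and (\ref{euler}) holds for $1\le n\le N$. By Lemma \ref{tan}, the exact solution also lies in $\M$, where $f$ is bounded and Lipschitz. Hence $f(U(t))=f(U(t_{n-1}))+O(\tau)$ on $[t_{n-1},t_n]$, and integration yields
\[
U(t_n)=U(t_{n-1})+\tau f(U(t_{n-1}))+O(\tau^2).
\]
Subtract (\ref{euler}) and use the Lipschitz bound once more. For $\varepsilon_n=\|U(t_n)-U_n\|_{\rm F}$ we obtain
\[
\varepsilon_n\le(1+Q\tau)\varepsilon_{n-1}+Q\tau^2,\qquad\varepsilon_0=0.
\]
Therefore $\varepsilon_n\le\big((1+Q\tau)^n-1\big)\tau\le\big(\exp(QT)-1\big)\tau$. The vectors $e_n^x,e_n^{v_1},\dots,e_n^{v_k}$ are the columns of $U(t_n)-U_n$, so the theorem follows.
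\end{proof}

\section{Concluding remarks}

The first-order estimate of \cite{ZZZ} follows from the tangency relation (\ref{skew}) and one induction over the vectors of the frame. The particular form of the semi-implicit terms enters only through (P1) and (P2). Theorem \ref{main} therefore holds for every scheme (\ref{solve})--(\ref{gs}) with these two properties. One example is the explicit scheme of \cite{Z3c} with unit relaxation parameters, for which $g_i=f_i(U)$.

Under Assumption A, a small change also covers the explicit scheme \cite[(4.3)]{Und}, which omits the multiplier terms. It combines (\ref{gs}) with
\[
\tilde u_{i,n}=w_i+\tau\sum_{j=0}^{i}c_{ij}u_{j,n-1},\qquad |c_{ij}|\le Q.
\]
Under the induction hypothesis (\ref{ind}), this equals
\[
(1+\tau c_{ii})\big(w_i+O(\tau^2)\big)+\tau\sum_{j=0}^{i-1}c_{ij}u_{j,n}.
\]
For $\tau$ small, the output of (\ref{gs}) is unchanged if we delete the last sum and divide by the positive factor $1+\tau c_{ii}$. We are then in the situation (\ref{tilde}), and the rest of the proof applies as written.

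As in \cite{ZZZ}, the estimate concerns a finite time interval and small step sizes, and its constant depends on the index $k$. We have not tried to optimize this dependence; index-robust estimates for the explicit scheme with rescaled relaxation parameters are given in \cite{Z3c}. Since the scheme is unchanged, we refer to \cite[Section 5]{ZZZ} for numerical experiments showing the first-order rate.

\end{document}
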